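# Constant or Linear: The Power of Long Context Multi-Step Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-step retrievers answer questions about millions of tokens after reading a handful of chunks. We determine which questions can be answered this way and which retriever needs the fewest steps. Our results cover every task whose answer depends only on a sequence of events, from a finite set of types, hidden in filler text.

First, such a task needs either a constant number of steps or, at infinitely many context lengths, a linear number. This holds for arbitrary scoring functions, unlimited computation and randomized policies, with no regularity assumption on the task. The constant case consists exactly of the tasks definable in two-variable first-order logic.

Second, the Q-RAG architecture is step-optimal. If deterministic retrievers of any kind solve a task with $T$ steps at every length, then so does one inner-product policy with relative positions and a frozen reader.

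Third, the optimal policy belongs to a class in which correctness on contexts of at most $2T$ chunks implies correctness at all lengths.

## 1 Introduction

Multi-step retrieval is now a serious alternative to reading a long context in full. Q-RAG (Sorokin et al., 2026) selects four chunks from contexts of up to 10M tokens and outperforms recurrent models on temporal reasoning benchmarks. Its design is very restrictive. Chunks are scored by an inner product. The state records the retrieved texts in document order and forgets their positions. A candidate is located only relative to the retrieved chunks, and the reader is never trained.

The theory accompanying Q-RAG shows that its inner products can approximate any continuous score. This leaves the main questions open. Which tasks admit a good score at all? Would an LLM agent, a better positional encoding or a slowly growing budget solve more of them? Why can short training contexts be enough?

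We answer these questions for tasks of the BabiLong type (Kuratov et al., 2024), where a story is scattered through irrelevant text. The results are as follows.

- **A constant-or-linear dichotomy** (Theorem 1). Any task that a randomized retriever solves with $o(N)$ steps on $N$ chunks can be solved deterministically with $O(1)$ steps. Budgets such as $\log N$, $\sqrt N$ or $N/\log N$ solve no additional tasks.
- **Exact optimality of relative positions** (Theorem 2). The restrictions of Q-RAG cost no steps. With absolute positions instead, a two-step task requires $\Omega(\log N)$ steps (Proposition 1).
- **Length generalization from $2T$ chunks** (Theorem 3), for policies that use positions only through their order.

As an application, the three-fact question of BabiLong QA3 requires $\Omega(N)$ steps in the worst case, for every retriever.

## 2 Related Work

One direction studies particular retrieval architectures. Weller et al. (2025) bound the embedding dimension needed for single-step retrieval. Eitan et al. (2026) prove a hop hierarchy for function composition in hybrid attention blocks. Hu and Ji (2026) adopt the relative positions of Q-RAG and observe that absolute positions degrade beyond the training length. Our main lower bound depends on neither dimension nor architecture.

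The closest mathematical work concerns decision tree rank (Ehrenfeucht and Haussler, 1989). A retrieval step is an assignment query in the sense of Barceló et al. (2025), who identify rank with the chain-of-thought length of one-layer hard-attention decoders. Gavaldà and Thérien (2003) showed that bounded rank corresponds to programs over the monoid variety DA. Lautemann et al. (2006), studying when a neutral letter forces regularity, showed that the regular neutral-letter languages of this class are those of two-variable logic. Grosshans et al. (2022) and Barloy et al. (2022) extended that result. The link between bounded deterministic budgets and this logic is therefore due to earlier work. We prove that the collapse already occurs at budget $o(N)$, for arbitrary tasks and randomized retrievers. We also give a simulation that preserves the exact number of steps.

Gap theorems in other models, such as communication (Tesson and Thérien, 2005) and quantum queries (Aaronson et al., 2019), assume a regular language and work in its finite monoid. Here regularity must be derived. The block cancellation theorem of Ehrenfeucht et al. (1981) derives it from a constant bound, whereas we have only a sublinear one. General derandomization of decision tree size (Chattopadhyay et al., 2023) loses a polynomial, so it does not give our gap.

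A further direction asks for training lengths that guarantee generalization (Chen et al., 2025). For the transformer formalism C-RASP, no computable bound exists (Yang et al., 2026). Our bound for retrieval is linear in the budget.

We borrow several tools. Search programs are a costed form of turtle programs (Schwentick et al., 2001) and unambiguous interval logic (Lodaya et al., 2008). Obtaining order invariance from Ramsey's theorem follows Moran et al. (1985). Hard inputs with one depleted block appear in Håstad et al. (1995) and Barloy et al. (2022). Lemma 1(b) parallels a fact about low-sensitivity functions (Gopalan et al., 2016).

## 3 Methods

### 3.1 Preliminaries

Fix the question. Let $\Sigma$ be a finite set of $\sigma\ge1$ *event* types. Every other chunk is *filler*, written $\#$, and $\Gamma=\Sigma\cup\{\#\}$. A *context* is a word $C=c_1\cdots c_N\in\Gamma^N$. Deleting its filler gives its *story* $\mathrm{ev}(C)\in\Sigma^*$. A *task* is any function $f:\Sigma^*\to Y$, and the correct answer on $C$ is $f(\mathrm{ev}(C))$. A *factor* of a word is a contiguous subsequence.

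A deterministic *retriever* for length $N$ with budget $T$ takes at most $T$ steps and then answers. At each step it chooses a ranking of all pairs in $[N]\times\Gamma$. It receives the highest-ranked pair $(i,c_i)$ whose position has not yet been retrieved. The rankings and the answer may depend arbitrarily on $N$ and on the history. A *randomized* retriever is a distribution over deterministic ones.

This covers any score computed from the history, the text of a chunk and its position. Examples are dual encoders, cross-encoders and dense search with LLM-written queries. Retrieving the top $K$ chunks costs $K$ steps. Boltzmann policies are included, since they maximize a score plus independent Gumbel noise.

Let $D_f(N)$ be the least budget of a deterministic retriever that is correct on all of $\Gamma^N$. Let $R_f(N)$ be the least budget of a randomized retriever that is correct with probability at least $2/3$ on each context. The *hop number* of $f$ is
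$$H(f)=\sup_N D_f(N).$$
Define $H_k(f)$ in the same way, requiring correctness only on contexts with at most $k$ events. Then $H_k(f)\le k$.

We call $f$ an *FO² task* if it takes finitely many values and each $f^{-1}(y)$ is definable in first-order logic with letter predicates, the order $<$ and two reusable variables. A *monomial* is a language $B_0^*a_1B_1^*\cdots a_tB_t^*$ with $a_j\in\Sigma$ and $B_j\subseteq\Sigma$. We use the logic only through the following result.

**Fact** (Pin and Weil, 1997; Thérien and Wilke, 1998). *For $L\subseteq\Sigma^*$ the following are equivalent.*

1. *$L$ is definable in FO².*
2. *$L$ and its complement are finite unions of monomials.*
3. *$L$ is regular and its syntactic monoid satisfies $(uv)^\omega u(uv)^\omega=(uv)^\omega$, where $\omega$ denotes the idempotent power.*

### 3.2 Relative-position policies

We recall the policy class of Sorokin et al. (2026). The state $s\in\Gamma^t$ lists the retrieved texts in document order. Let $b_1<\dots<b_t$ be their positions, and put $b_0=1$ and $b_{t+1}=N+1$. For fixed $0<\ell<\delta$, an unretrieved position with $b_j\le i<b_{j+1}$ lies in *interval* $j$ and has relative index
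$$\rho(i)=j\delta+\ell\,\frac{i-b_j}{b_{j+1}-b_j}.$$
A *Q-RAG policy* of dimension $d$ retrieves the chunk that maximizes
$$Q(s,c_i)=\big\langle E_s(s),\,\Lambda(\rho(i))\,E_a(c_i)\big\rangle ,$$
breaking ties to the left. The embedders $E_s,E_a$ map into $\mathbb R^d$. As in the approximation theory of that paper, $\Lambda$ is either a diagonal matrix of continuous functions or a *rotary* matrix, which rotates each coordinate pair by a fixed multiple of $\rho$.

The policy stops after $T$ steps or when no chunk remains. The *frozen reader* then answers $f(\mathrm{ev}(s))$. That is, it treats the retrieved chunks as the whole context.

A retriever defined for all lengths is *ordinal* if two conditions hold:

- Its stopping rule and its answer depend only on $s$.
- Its preference between two available chunks depends only on $s$, their texts, their intervals and which of them comes first.

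### 3.3 Search programs and fragile factors

Our upper bounds use a model without filler or numerical positions. A *search program* is a finite decision tree that runs on a story. The events returned so far cut the story into intervals $0,\dots,t$. Each internal node is a *probe*:

> Return the first (or the last) event of interval $j$ whose type lies in $B\subseteq\Sigma$.

The tree branches on the type returned, or on failure if there is no such event. Leaves carry answers. The *cost* is the largest number of successful probes on a path. Failed probes are free.

**Lemma 1.** *(a) Delete from a story any events other than the first $r$ that a program returns. Then the run is unchanged up to and including the $r$-th success. If no returned event is deleted, the whole run is unchanged.*

*(b) If programs of costs $T$ and $T'$ agree on all stories of length at most $T+T'$, they agree on all stories.*

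*Proof.* Under deletions, a failed probe still fails, and a surviving first or last match remains first or last. Induction along the run gives (a). For (b), keep only the events returned by at least one of the two programs and apply (a) to each. ∎

Our lower bounds use one combinatorial quantity. A factor of a story $w$ is *fragile* if deleting some set of letters inside it changes $f(w)$. Let $\mathrm{fr}_f(k)$ be the largest number of disjoint fragile factors in a story of length at most $k$.

## 4 Results

### 4.1 Every task is constant or linear

**Theorem 1.** *Let $f$ be any task.*

1. *If $f$ is an FO² task, then $H(f)<\infty$.*
2. *Otherwise there is $c=c(f)>0$ such that $R_f(N)\ge cN$ for infinitely many $N$. If $f$ is computed by a finite automaton, this holds for all large $N$.*

*In the second case we also have $H_k(f)>k/2$ for infinitely many $k$.*

The last constant depends on neither the task nor the alphabet: a deterministic retriever needs a budget of more than half the number of events.

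The proof has two halves. Appendix C shows that $R_f(2k)\ge \mathrm{fr}_f(k)/6$. Appendix D shows that $\mathrm{fr}_f(k)=o(k)$ already forces a finite search program. Appendix E combines them and also derives the following consequence. A letter is *neutral* for a language if inserting or deleting it never affects membership.

**Corollary 1.** *Let $L$ be any language with a neutral letter.*

- *If $L$ is definable in FO², then at each length $N$ it has a one-layer, one-head hard-attention decoder with $O(1)$ chain-of-thought steps. It also has decision trees of polynomial size with tests "$c_i=a$?".*
- *Otherwise there is $c>0$ such that, for infinitely many $N$, these require at least $cN$ steps and $2^{cN}$ leaves.*

### 4.2 Q-RAG is step-optimal

**Theorem 2.** *Suppose $H(f)=T$ with $1\le T<\infty$. Then one ordinal Q-RAG policy with budget $T$, dimension $2T\sigma$, diagonal $\Lambda$ and the frozen reader is correct on all contexts of all lengths.*

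*For each $N$, a Q-RAG policy with budget $T$, rotary $\Lambda$, dimension $O(\sigma T^2\log(2NT\sigma))$ and the frozen reader is correct on all contexts of length at most $N$. The implied constant depends only on $\ell/\delta$.*

The competing retrievers may remember exact positions, be redesigned for each length and use a reader tailored to them. None of this lowers the budget that suffices at all lengths. The proof is in Appendices A and B.

### 4.3 Length generalization

**Theorem 3.** *Suppose $H(f)<\infty$. If an ordinal retriever with budget $T$ errs on some context, then it errs on a subsequence of that context with at most $T+H(f)$ chunks.*

*Proof.* By Corollary 2 in Appendix B, a search program of cost $H(f)$ computes $f$. Keep the chunks selected by the retriever and the events returned by the program, and delete the rest. The correct answer is unchanged by Lemma 1(a).

At each step of the retriever, the chunk it previously selected is still available. That chunk still beats every surviving rival, because the state, texts, intervals and order are unchanged. So the retriever gives the same wrong answer. ∎

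Thus, for every $T\ge H(f)$, some ordinal policy with budget $T$ fits all contexts of at most $2T$ chunks, and every such policy is correct at all lengths.

### 4.4 Temporal reasoning on BabiLong

Consider idealized versions of the first three BabiLong questions, with one event per chunk.

**QA1, "Where is Mary?"** One probe finds Mary's last move.

**QA2, "Where is the apple?"** Find the last event in which someone takes or drops the apple. If it is a drop, find that person's last earlier move. If it is a take, find that person's last move, probing the right interval before the left. The cost is two.

**QA3, "Where was the apple before the bedroom?"** The answer is the room from which the apple was last carried into the bedroom. Write $\mathsf K,\mathsf G,\mathsf B$ for Mary's moves to the kitchen, garden and bedroom. Write $\mathsf t,\mathsf d$ for her taking and dropping the apple. The story
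$$\mathsf{K\,t\,B\,d}\;(\mathsf{t\,d\,G\,B\,t\,d})^m$$
has answer "kitchen". Cutting any one bracket down to $\mathsf{t\,G\,B\,d}$ changes the answer to "garden". All these stories are physically consistent.

By Lemma 2 in Appendix C, there is a distribution on contexts of $12m+8$ chunks on which every $T$-step retriever has accuracy at most $1/2+T/m$. So three supporting facts can require linearly many steps to find, although a finite recurrent state tracks the answer exactly. The high accuracy reported for four-step retrieval on QA3 must rely on the distribution of the benchmark's stories.

## 5 Ablation Study

**Without relative positions.** Keep the state $s$, but let the score be an arbitrary function of $s$, the text, the absolute position and $N$. Consider the following fragment of QA2 over $\Sigma=\{\mathsf K,\mathsf G,\mathsf d\}$: report the last move before the last drop. Two probes solve it.

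**Proposition 1.** *No greedy policy of this kind with budget $T\ge1$ solves this task at a length $N\ge T4^T$.*

*Proof.* There are $(4^T-1)/3$ states of length less than $T$, and each determines a ranking. Process these rankings in turn. Scan each from the top. On meeting a pair $(i,a)$ with $a\ne\mathsf d$ and $c_i$ unassigned, set $c_i=a$. Stop the scan after $T$ assignments.

In total $F=T(4^T-1)/3$ positions are assigned. Since $N\ge 2F+2$, two adjacent positions remain free. Put $\mathsf{Kd}$ or $\mathsf{Gd}$ there, and put filler in the other free positions.

In every state, one of the $T$ pairs assigned for its ranking is still available. This pair outranks every pair $(i,a)$ with $i$ free and $a\neq\mathsf d$. Hence the policy retrieves only assigned positions and the drop. Its runs on the two contexts coincide, but the correct answers differ. ∎

**Without a finite automaton.** The words "infinitely many" in Theorem 1 cannot be replaced by "all large". Let $\Sigma=\{a\}$, and let $f(a^k)$ indicate whether $k$ is a factorial. This task is not regular, so it is not an FO² task. Yet $j!+1$ steps suffice at length $(j+1)!-1$.

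## 6 Conclusion

On stories hidden in filler, retrieval with a sublinear budget solves exactly the FO² tasks. On each of them, an inner-product policy with relative positions attains the best deterministic budget that works at all lengths. Solving any other task with a sublinear budget requires combining information across chunks that have not been retrieved, as a recurrent memory does.

These results concern worst-case correctness and the existence of policies. They do not show that training finds the optimal policy, and a learned score need not be ordinal. The context length used in the proof of exact optimality is a large Ramsey number, although the linear lower bound needs only one filler chunk per event. We leave open whether the constant $c$ in Theorem 1 can be chosen independently of the task.

## Appendix A. Inner-product realization of search programs

**Proposition 2.** *If a search program $\Pi$ of cost at most $T$ computes $f$, where $T\ge1$, then both policies described in Theorem 2 exist. In particular $H(f)\le T$.*

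*Proof.* Each retrieval step will execute a whole chain of probes, up to the next success.

**Recovering the node from the state.** Given $s\in\Sigma^t$ with $t<T$, run $\Pi$ on $s$ as a story. If all $t$ letters are returned, let $v(s)$ be the node reached just after the $t$-th success. For $t=0$ this is the root. For all other states set $E_s(s)=0$.

**One score for a chain of probes.** Follow failure edges from $v(s)$ to a leaf. A probe on interval $j$ with set $B$ *covers* the pairs $(j,a)$ with $a\in B$. Discard each probe that covers no new pair, since it cannot be the first to succeed. Number the remaining probes $1,\dots,R$, where $R\le T\sigma$.

If $(j,a)$ is first covered by probe $r$, put $\lambda_{j,a}=3(R-r+1)$. Put $\varepsilon_{j,a}=-1$ if that probe asks for the first match, and $\varepsilon_{j,a}=1$ otherwise. For uncovered pairs and for filler, both numbers are zero.

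Let $\theta=\rho/(T\delta)\in[0,1)$. On interval $j$, the value $\theta$ increases with position and lies in
$$S_j=\big[\,j/T,\ (j+\ell/\delta)/T\,\big].$$
These segments are disjoint. Choose continuous functions $\chi_j$ equal to $1$ on $S_j$ and $0$ on the other segments, and set
$$Q(s,c)=\sum_{j=0}^{T-1}\chi_j(\theta)\,\big(\lambda_{j,c}+\varepsilon_{j,c}\sin\theta\big). \tag{1}$$

This is a Q-RAG score with two coordinates for each pair $(j,a)$. There, $\Lambda$ has entries $\chi_j$ and $\chi_j\sin\theta$, and $E_s(s)$ has entries $\lambda_{j,a}$ and $\varepsilon_{j,a}$. Both entries of $E_a(c)$ equal $\mathbf 1[c=a]$.

Chunks with different values of $\lambda$ are ranked by $\lambda$, with a gap of at least $1$. Chunks with the same nonzero value lie in one interval and are ranked in the direction of their probe. All other chunks score zero. Hence the policy is ordinal. If some probe of the chain succeeds, the unique maximizer of (1) is the event returned by the first successful probe.

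**Correctness.** Let $\Pi$ return $e_1,\dots,e_u$ on $w=\mathrm{ev}(C)$. Suppose the policy has retrieved $e_1,\dots,e_t$ with $t<u$. By Lemma 1(a), $v(s)$ is the node that $\Pi$ reaches on $w$ after $t$ successes. So the policy next retrieves $e_{t+1}$. The final state therefore contains $e_1,\dots,e_u$, and Lemma 1(a) gives
$$f(\mathrm{ev}(s))=\Pi(\mathrm{ev}(s))=\Pi(w)=f(w).$$

**Rotary form.** At lengths up to $N$, two positions in one interval differ in $\theta$ by at least $\ell/(NT\delta)$. Since $\cos\theta>1/2$, each of the first $u$ choices has margin at least $\mu=\ell/(2NT\delta)$.

The segments $S_j$ are separated by gaps of length $2\gamma$, where $\gamma=(1-\ell/\delta)/(2T)$. Let $K_n$ be the probability density on $\mathbb R/2\pi\mathbb Z$ proportional to $\cos^{2n}(\theta/2)$. The mean of $\cos^{2n}(\theta/2)$ is $\binom{2n}{n}4^{-n}\ge1/(2n+1)$, and $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$. So the mass of $K_n$ outside $[-\gamma,\gamma]$ is at most
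$$\eta=(2n+1)e^{-n\gamma^2/4}.$$

Replace $\chi_j$ by the convolution of $K_n$ with the indicator of $S_j+[-\gamma,\gamma]$. This is a trigonometric polynomial of degree at most $n$, and it is within $\eta$ of $\chi_j$ on every segment. The score (1) changes by at most $T(3T\sigma+1)\eta$. This is less than $\mu/2$ for some $n=O(T^2\log(2NT\sigma))$, so the first $u$ choices are unchanged.

For each event type, the score is now a trigonometric polynomial of degree at most $n+1$. Use one coordinate pair, rotated by $m\theta$, for each $a\in\Sigma$ and $0\le m\le n+1$. In that pair let $E_a(c)=(\mathbf 1[c=a],0)$, and let $E_s(s)$ hold the cosine and sine coefficients. The dimension is $2\sigma(n+2)$. ∎

## Appendix B. From arbitrary retrievers to search programs

**Proposition 3.** *For all $k$ and $T$ there is a length $N$ with the following property. If a deterministic retriever $\pi$ with budget $T$ is correct on all contexts of length $N$ with at most $k$ events, then a search program of cost at most $T$ is correct on all stories of length at most $k$.*

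*Proof.* The program simulates $\pi$, choosing positions for events as it discovers them.

Put $m_0=k+1$. By Ramsey's theorem, choose $m_r$ so that every colouring of the two-element subsets of $[m_r-1]$ with $2^{(T\sigma)^2+T\sigma}$ colours has a monochromatic set of size $T(2m_{r-1}+1)+6$. Let $N=m_T$.

**The invariant.** Suppose the program has returned events $a_1,\dots,a_t$, listed in story order, and $\pi$ has $r$ steps left. We maintain:

- a history $h$ of $\pi$ that contains these events at positions $i_1<\dots<i_t$, and otherwise only filler;
- alphabets $B_0,\dots,B_t$ such that, in every story reaching the current node, interval $j$ belongs to $B_j^*$;
- sets $I_j$ of at least $m_r$ unretrieved positions strictly between $i_j$ and $i_{j+1}$, where $i_0=0$ and $i_{t+1}=N+1$.

A context *fits* if it has $a_j$ at $i_j$, chunks from $B_j\cup\{\#\}$ on $I_j$, and filler elsewhere. We require that $\pi$ produces the history $h$ on every fitting context. Shrinking the sets $I_j$ or $B_j$ preserves this requirement. Initially $h$ is empty, $I_0=[N]$ and $B_0=\Sigma$.

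If $\pi$ answers at $h$, the program gives the same answer. Since $|I_j|\ge k$, every story of length at most $k$ that reaches this node is the story of a fitting context. So the answer is correct. Otherwise $t<T$, and $\pi$ chooses a ranking $\succ$.

**Filler.** Let $(i^*,\#)$ be the highest-ranked filler pair at an unretrieved position. Remove $i^*$ from the sets $I_j$. This pair is now available in every fitting context, so $\pi$ retrieves either it or an event ranked above it.

**Making the ranking homogeneous.** Let $\iota_j(x)$ be the $x$-th smallest element of $I_j$, for $x\in[m_r-1]$. A *kind* is a pair $\alpha=(j,a)$ with $a\in B_j$. There are at most $T\sigma$ kinds. Write $\alpha[x]=(\iota_j(x),a)$. Colour $\{x<y\}$ by the two sets
$$\{(\alpha,\beta):\alpha[x]\succ\beta[y]\},\qquad\{\alpha:\alpha[x]\succ(i^*,\#)\}.$$

Take a monochromatic set of the stated size, remove its largest element, and call the result $X$. For distinct $x,y\in X$, the comparison of $\alpha[x]$ with $\beta[y]$ depends only on $\alpha$, $\beta$ and whether $x<y$. Whether $\alpha[x]\succ(i^*,\#)$ does not depend on $x\in X$. If it holds, call $\alpha$ *active*.

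**Structure of the ranking.** Write $\alpha\ge\beta$ if $\alpha[x]\succ\beta[y]$ for some distinct $x,y\in X$. Any two kinds are comparable.

To check transitivity, suppose $\alpha\ge\beta\ge\kappa$. Choose $y\in X$ with at least two elements of $X$ on each side. Then $\alpha[x]\succ\beta[y]$ for all $x$ on one side of $y$, and $\beta[y]\succ\kappa[z]$ for all $z$ on one side. Choosing $x\ne z$ gives $\alpha\ge\kappa$.

The kinds therefore form linearly ordered classes. At distinct indices, a kind in a higher class always beats a kind in a lower class.

If $\alpha$ and $\beta$ are in the same class, each wins in one of the two arrangements. So either the smaller index always wins between them, or the larger always does. In the first case, $\alpha[x]\succ\beta[y]\succ\alpha[z]$ for $x<y<z$, so the smaller index also wins between two copies of $\alpha$. The second case is symmetric. Hence one of the two rules holds throughout each class.

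Choose blocks $X_0<\dots<X_t$ in $X$, each of size $2m_{r-1}+1$, and replace $I_j$ by $\iota_j(X_j)$. Distinct candidate positions now have distinct indices, in the same order. On a fitting context, $\pi$ therefore finds the highest class in which an active kind occurs. It retrieves the leftmost or the rightmost such event, according to the rule of that class. If no active kind occurs, it retrieves $(i^*,\#)$.

**Simulating the step.** The program goes through the classes from highest to lowest. In a "leftmost" class it visits the intervals from left to right. In interval $j$ it probes for the first event with type in
$$B=\{a:(j,a)\text{ is active and belongs to the class}\}.$$
A "rightmost" class is treated symmetrically. After each failed probe, replace $B_j$ by $B_j\setminus B$.

At the first success, say with type $a$ in interval $j$, let $i$ be the median of $I_j$ and append $(i,a)$ to $h$. Split $I_j$ at $i$ into two sets of size $m_{r-1}$. The side that the probe skipped gets the alphabet $B_j\setminus B$, and the other side keeps $B_j$.

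Every context that fits now also fitted before. It contains no active kind of a higher class, and $(i,a)$ is its extreme active event in this class. So $\pi$ does retrieve $(i,a)$. If all probes fail, append $(i^*,\#)$ to $h$, which is again what $\pi$ retrieves.

The invariant now holds with $r-1$ in place of $r$, at the price of at most one successful probe. ∎

**Corollary 2.** *$H(f)$ is the least cost of a search program computing $f$, and it is infinite if there is none. If $H(f)=\infty$, then $H_k(f)>k/2$ for infinitely many $k$.*

*Proof.* Proposition 2 shows that $H(f)$ is at most the least cost; cost zero means that $f$ is constant. Proposition 3 gives programs $\Pi_k$ of cost at most $H_k(f)$ that are correct up to length $k$.

Suppose $H(f)=T<\infty$. The programs $\Pi_k$ with $k\ge2T$ have cost at most $T$ and agree up to length $2T$. By Lemma 1(b) they compute the same function, which must be $f$.

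Now suppose $H_k(f)\le k/2$ for all $k\ge k_0$. For such $k$, the integer $H_k(f)+H_{k+1}(f)$ is at most $k$. By Lemma 1(b), $\Pi_k$ and $\Pi_{k+1}$ compute the same function. Hence $\Pi_{k_0}$ computes $f$, and $H(f)<\infty$. ∎

Theorem 2 follows from Corollary 2 and Proposition 2.

## Appendix C. Lower bound for randomized retrievers

**Lemma 2.** *Suppose a story $w$ has $m\ge1$ disjoint fragile factors, and let $N\ge2|w|$. There is a distribution on $\Gamma^N$ on which every randomized retriever with budget $T$ has accuracy at most $1/2+T/m$. Consequently*
$$R_f(N)\ge\tfrac16\,\mathrm{fr}_f(\lfloor N/2\rfloor).$$

*Proof.* Let the fragile factors be $u_1,\dots,u_m$. Form a random context $C$ from $w$ by replacing each $u_j$, independently and with equal probabilities, by one of the two blocks
$$u_j\#^{|u_j|}\qquad\text{or}\qquad\#^{|u_j|}u_j .$$
Pad with filler to length $N$. Call a pair $(i,a)$ inside a block *live* if $c_i=a$ has positive probability. That probability is then exactly $1/2$.

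Let $u_j'$ be $u_j$ with filler in place of a set of letters whose deletion changes the answer. Obtain $C^j$ from $C$ by overwriting block $j$ with $u_j'\#^{|u_j|}$. The new block consists of live pairs, and the correct answer on $C^j$ differs from $f(w)$. The hard distribution is the equal mixture of $C$ and $C^J$, with $J$ uniform in $[m]$.

Fix the coins of the retriever. Implement each step by asking "$c_i=a$?" down the ranking, skipping retrieved positions, until the answer is yes. A run has at most $T$ yes answers. A block is *touched* once a live pair in it has been asked about.

Consider the run on $C$. Before a block is touched, all questions about it have the certain answer no. Conditional on the transcript, its two forms are therefore still equally likely. So the question that first touches it is answered yes with probability $1/2$. It follows that the expected number of touched blocks is at most $2T$.

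If block $j$ is never touched, every question has the same answer on $C^j$ as on $C$. Thus the outputs on $C$ and $C^J$ differ with probability at most $2T/m$. When they agree, at most one of them is correct. The accuracy is therefore at most $1/2+T/m$, and this remains true after averaging over the coins. Accuracy $2/3$ requires $T\ge m/6$. ∎

## Appendix D. Sublinear fragility forces a search program

**Proposition 4.** *If $\mathrm{fr}_f(k)=o(k)$, then a search program computes $f$.*

Write $u\equiv v$ if $f(xuy)=f(xvy)$ for all $x,y\in\Sigma^*$. This relation is a congruence. We do not yet know that it has finitely many classes, so the usual pumping arguments are unavailable. The next lemma replaces them by removing almost everything around a chosen pattern.

**Lemma 3.** *Assume $\mathrm{fr}_f(k)=o(k)$. There is a function $e(M)=o(M)$ with the following property. Suppose $f(xzy)\ne f(xy)$, and mark any letters of $x$ and $y$. Let $M$ be $|z|$ plus the number of marks. Then unmarked letters can be deleted from $x$ and $y$ so that the inequality persists and at most $e(M)$ unmarked letters remain in $x$ and $y$.*

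*Proof.* Delete unmarked letters one at a time for as long as the inequality can be preserved. Suppose $U$ of them remain. Deleting any one of these makes the two answers equal, so it changes at least one answer. That letter is therefore a fragile factor of one of the two current stories. Both stories have length at most $M+U$, so
$$U\le2\,\mathrm{fr}_f(M+U).$$
For each $\epsilon\in(0,1/2]$ there is $C_\epsilon$ with $2\,\mathrm{fr}_f(k)\le\epsilon k+C_\epsilon$ for all $k$. Hence $U\le2\epsilon M+2C_\epsilon$. Let $e(M)$ be the infimum of these bounds over $\epsilon$. ∎

*Proof of Proposition 4.* Fix a nonempty $A\subseteq\Sigma$, and let $p$ be a word that lists each letter of $A$ once.

**Long powers stabilize.** We claim that there is $\tau\ge1$ such that
$$p^{n+1}\equiv p^n\qquad\text{for all }n\ge\tau. \tag{2}$$
Suppose $f(xp^{n+1}y)\ne f(xp^ny)$. Apply Lemma 3 with $z=p$ and the other $n$ copies of $p$ marked. If $n$ is large, this gives a story $x'p^{n+1}y'$ of length at most $2(n+1)|p|$. Deleting any one of the displayed copies of $p$ changes its answer. So $n+1\le\mathrm{fr}_f(2(n+1)|p|)$, which fails for all large $n$.

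**Powers absorb the text between them.** We claim that
$$p^\tau z\,p^\tau\equiv p^\tau\qquad\text{for all }z\in A^*. \tag{3}$$
For empty $z$ this follows from (2). Otherwise suppose $f(xp^\tau zp^\tau y)\ne f(xp^\tau y)$, and consider
$$w_m=x\,p^\tau\,\big(p^{|z|}\big)^m\,p^\tau y .$$
By (2), its answer is $f(xp^\tau y)$. The word $z$ is a subsequence of $p^{|z|}$. Cutting any one of the $m$ middle factors down to $z$ gives the answer $f(xp^\tau zp^\tau y)$, again by (2). So $w_m$ has length $O(m)$ and has $m$ disjoint fragile factors. This contradicts the hypothesis as $m\to\infty$.

**Scattered powers also absorb.** We claim that there is $n=n_A$ such that
$$u\,z\,v\equiv u\,v\qquad\text{whenever }u,z,v\in A^*\text{ and both }u,v\text{ have }p^n\text{ as a subsequence.} \tag{4}$$
Choose $n$ with $e(2n|p|+1)<\lfloor n/\tau\rfloor$. It suffices to treat a single letter $z$, because a longer $z$ can be removed one letter at a time.

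Suppose $f(xuzvy)\ne f(xuvy)$. Mark one occurrence of the subsequence $p^n$ in $u$ and one in $v$, and apply Lemma 3.

Each marked occurrence contains $\lfloor n/\tau\rfloor$ consecutive groups that spell $p^\tau$, and these groups have disjoint spans. Fewer than $\lfloor n/\tau\rfloor$ unmarked letters remain. So on each side some group has no unmarked letter inside its span, and it is a contiguous copy of $p^\tau$. The two shortened stories thus have the forms
$$x'p^\tau z_1\,p^\tau y'\qquad\text{and}\qquad x'p^\tau z_2\,p^\tau y',\qquad z_1,z_2\in A^*.$$
By (3), both have answer $f(x'p^\tau y')$. This contradiction proves (4).

**Constructing the program.** We finish with the alphabet induction familiar from the theory of DA (Thérien and Wilke, 1998). For each $A\subseteq\Sigma$ we build a finite probing procedure with the following property. Applied to an interval with content $g\in A^*$, it returns a subsequence of $g$ that is congruent to $g$. For $A=\emptyset$ it does nothing.

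For nonempty $A$, keep a *middle part*, which is initially the whole interval.

1. For each letter $a$ of $p^{n_A}$ in order, probe for the first $a$ in the middle part, and move the left end of the middle part past it.
2. For each letter $a$ of $p^{n_A}$ in reverse order, probe for the last $a$ in the middle part, and move the right end past it.

End both loops at the first failure. Every part skipped by a successful probe lacks the letter sought, so process it recursively with a smaller alphabet.

If some probe failed, the middle part also lacks a letter, and it is processed in the same way. If none failed, then $g=uzv$, where $z$ is the middle part and both $u$ and $v$ contain $p^{n_A}$ as a subsequence. In that case (4) allows $z$ to be ignored.

In both cases the returned letters form a word congruent to $g$. Run the procedure for $A=\Sigma$, and label each leaf with the value of $f$ on the returned word. ∎

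**Remark.** The argument is quantitative for bounded budgets. Suppose $R_f(N)\le T$ for all $N$, with $T\geq1$. Then $\mathrm{fr}_f\le6T$, so we may take $\tau=6T$, $e(M)=12T$ and $n_A=n=6T(12T+1)$. Each level of the recursion returns at most $2n\sigma$ events and makes at most $2n\sigma+1$ calls. Hence $H(f)\le(2n\sigma+1)^\sigma$. For a fixed event set, randomization therefore saves at most a polynomial.

## Appendix E. Proof of the dichotomy

*Proof of Theorem 1.*

**FO² tasks have search programs.** By the Fact, each of the finitely many sets $f^{-1}(y)$ is a finite union of monomials. Let $t$ bound their numbers of displayed letters $a_j$. Fix a story and a factorization of it according to one of these monomials. Deleting letters other than the displayed ones keeps the story in the monomial. So every fragile factor contains a displayed letter, and $\mathrm{fr}_f\le t$. Proposition 4 and Corollary 2 give $H(f)<\infty$.

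**Search programs compute only FO² tasks.** The stories that reach a node form a monomial or the empty set, with the returned events as the displayed letters. Indeed, a failed probe replaces $B_j^*$ by $(B_j\setminus B)^*$. A probe that returns a first match $a\in B\cap B_j$ replaces it by $(B_j\setminus B)^*aB_j^*$, and a last match is symmetric.

So $f$ takes finitely many values, and each $f^{-1}(y)$ and its complement are finite unions of monomials. By the Fact, $f$ is an FO² task.

**All other tasks are linear.** If $f$ is not an FO² task, it has no search program. By Proposition 4, $\limsup_k\mathrm{fr}_f(k)/k>0$. Lemma 2 then gives $R_f(N)\ge cN$ for infinitely many $N$. Corollary 2 gives the claim about $H_k(f)$.

Suppose in addition that a finite automaton computes $f$. Then some regular language $L=f^{-1}(y_0)$ violates the identity in the Fact. So there are words $u,v,x,y$ and a power $g=(uv)^n$, idempotent in the syntactic monoid of $L$, such that exactly one of $xgy$ and $xgugy$ lies in $L$.

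In $xg^{m+2}y$, cutting any of the $m$ inner copies of $g$ down to $u$ changes membership in $L$. Hence $\mathrm{fr}_f(k)=\Omega(k)$ for all large $k$, and Lemma 2 completes the proof. ∎

*Proof of Corollary 1.* Regard the neutral letter as filler and membership in $L$ as a task $f$. An *assignment query* returns the highest-ranked true pair $(i,c_i)$ without excluding retrieved positions. Such a query and a retrieval step simulate each other: rank the retrieved positions last, or compare the newly retrieved pair with those already known.

So $D_f(N)$ is the least depth of a tree of assignment queries. Barceló et al. (2025) prove that this depth equals the least number of chain-of-thought steps of a one-layer, one-head hard-attention decoder with arbitrary positional encodings. Theorem 1 now gives the claims about decoders.

Expanding each retrieval step into tests gives a decision tree with at most $(N|\Gamma|)^{D_f(N)}$ leaves. Conversely, take a decision tree with $S$ leaves, and follow the path that always enters the child with more leaves. Rank the pairs by the first node at which they would force the input off this path. One assignment query then shows where the input leaves the path, if it does. This at least halves the number of remaining leaves, so $D_f(N)\le\log_2S$. Theorem 1 gives both claims about size. ∎
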